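# Strong Stationarity in Bilevel Imaging Learning: An Exact Criterion and Validity for Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel learning problems whose lower level consists of a strongly convex fidelity and a weighted sum of Euclidean norms. For total variation, De los Reyes obtained strong (S-) stationarity of local solutions under six hypotheses. With a scalar weight, these exclude biactive pixels in every nonconstant image. We show that a single nondegeneracy condition suffices, for general regularizers of this type. Under two of the original hypotheses, the condition is also necessary for S-stationarity to hold for all losses. We then prove that, for almost every noisy image, every local solution is S-stationary, without any constraint qualification and for any smooth parametrization of the weights. With $k$ parameters, the exceptional null set is independent of the loss when the weights and the fidelity gradient are of class $C^k$. This order of smoothness is optimal, and the exceptional set cannot be removed.

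**Key words.** Bilevel optimization, total variation, complementarity constraints, strong stationarity, genericity.

**AMS subject classifications.** 49K99, 90C33, 90C31, 68U10

## 1. Introduction

Learning the weights of a variational imaging model by bilevel optimization goes back to [5, 12]. Because the regularizers are nonsmooth, several inequivalent optimality systems are available. Smoothing leads to Clarke stationarity [5], while Mordukhovich (M-) stationarity was derived in [6, 11]. Points satisfying either system may still admit first-order descent directions. Strongly (S-) stationary points do not.

The closest work to ours is that of De los Reyes [2], who rewrote these problems as *mathematical programs with complementarity constraints* (MPCC). For total variation, [2, Theorem 3.4] gives M-stationarity under four hypotheses and S-stationarity under two more. For general regularizers, [2, Theorem 5.1] states M-stationarity under seven hypotheses. With a scalar weight, one of the hypotheses for S-stationarity fails as soon as a nonconstant image has a biactive pixel. Yet biactive pixels are the only place where the stationarity concepts differ, and they occur at local solutions for open sets of data (Section 5.1).

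In optimal control, S-stationarity is known when the whole right-hand side of a variational inequality can be varied. The argument is due to Mignot [13]; see [3, 4] for inequalities of the second kind and [10] for generalized equations. Weaker sufficient conditions were given in [8, 14]. It is also known that MPCC-LICQ is generic under perturbations of the constraint functions [17]. In a learning problem, however, there may be only one parameter, and noise perturbs neither the discrete gradient nor the complementarity constraints.

In this paper we improve the S-stationarity theorem of [2] in three ways, all for general regularizers.

1. One linear-algebraic condition, called (ND), implies S-stationarity. It follows from three of the six hypotheses in [2]. Under two of them, (ND) is **necessary and sufficient** for S-stationarity of local solutions for all losses (Theorem 3.4).
2. For **almost every datum**, every local solution is S-stationary, with no hypothesis on that solution (Theorem 4.1).
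3. Under $C^k$ smoothness, where $k$ is the number of parameters, (ND) holds for almost every datum at all parameters simultaneously. The S-system then characterizes first-order optimality exactly, for every loss (Theorem 4.2).

The sufficiency of (ND) adapts the lineality-space idea of Gfrerer and Outrata [8]. Its necessity rests on a topological lemma about polyhedral cones, which to our knowledge is new. The generic results combine Mignot's argument with two classical ideas: multipliers from value functions [1], and the use of Sard's theorem [17, 18].

The paper is organized as follows. Section 2 states the problem and relates it to the MPCC. Section 3 establishes the exact criterion, and Section 4 contains the generic results. Section 5 specializes them to total variation and shows that exceptional data exist. Section 6 discusses the limits of the results.

## 2. Problem Statement and Reformulation

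Let $\Omega\subset\mathbb R^s$ be an open set of data, let $U\subset\mathbb R^k$ be closed, with $k\ge1$, and let $K_i\in\mathbb R^{d_i\times d}$, $i=1,\dots,m$, be arbitrary matrices. For $f\in\Omega$ we consider

$$
\min_{\alpha\in U}\ \mathcal J(S(\alpha,f),\alpha,f),\qquad
S(\alpha,f):=\operatorname*{arg\,min}_{u\in\mathbb R^d}\ \mathcal D(u,\alpha,f)+\sum_{i=1}^m Q_i(\alpha)\|K_iu\|. \tag{2.1}
$$

The general problem of [2] has this form. One collects all parameters in $\alpha$, lets $U$ be the set where all weights are nonnegative, and takes $d_i=1,2,3$ for absolute values, Euclidean norms and Frobenius norms, respectively. Training sets are included by stacking the images.

We write $T_U(\alpha)$ for the Bouligand tangent cone. For a cone $C$, we put $C^*=\{y:\langle y,v\rangle\ge0\ \forall v\in C\}$. If $C$ is convex, then $\operatorname{lin}C=C\cap(-C)$.

The following assumption is in force throughout.

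**Assumption 2.1.** The functions $\mathcal J$, $Q$ and $g:=\nabla_u\mathcal D$ are of class $C^1$, and $Q\ge0$ on $U$. The function $\mathcal D(\cdot,\alpha,f)$ is strongly convex, with a modulus $\mu>0$ that is uniform on compact subsets of $U\times\Omega$.

The next one is needed only for statements about almost all data.

**Assumption 2.2.** The Jacobian $\partial_fg$ has rank $d$ on $\mathbb R^d\times U\times\Omega$.

Assumption 2.2 is automatic whenever the fidelity is a $C^2$ function of a residual, $\mathcal D=\Psi(Au-f,\alpha)$. Indeed, $\partial_ug=A^\top\Psi''A$ is invertible, so $\partial_fg=-A^\top\Psi''$ is onto.

Let $u=S(\alpha,f)$ and $u'=S(\alpha',f')$. Adding the variational inequalities for these two solutions gives

$$
\mu\|u-u'\|\le\|g(u',\alpha,f)-g(u',\alpha',f')\|+\sum_i\|K_i\|\,|Q_i(\alpha)-Q_i(\alpha')|.
$$

Fixing $(\alpha',f')$ shows that $S$ is bounded on compact sets. The same estimate then shows that $S$ is locally Lipschitz.

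By convex duality, $u=S(\alpha,f)$ if and only if there is a *dual solution* $q$ with

$$
g(u,\alpha,f)+\sum_iK_i^\top q_i=0,\qquad
\|q_i\|\le Q_i(\alpha),\qquad
\langle q_i,K_iu\rangle=Q_i(\alpha)\|K_iu\|. \tag{2.2}
$$

For $d_i=2$, the MPCC of [2] replaces the last two relations by

$$
K_iu=r_i\binom{\cos\theta_i}{\sin\theta_i},\quad
q_i=\delta_i\binom{\cos\theta_i}{\sin\theta_i},\quad
\delta_i\ge0,\quad 0\le r_i\perp Q_i(\alpha)-\delta_i\ge0. \tag{2.3}
$$

These coordinates are singular on $\mathcal T:=\{i:r_i=\delta_i=0\}$.

In general bilevel programs, treating the dual solution as a variable can create spurious local solutions [7]. This does not happen here.

**Lemma 2.3.** *Fix $f$, and let $(u^*,q^*,\alpha^*)$ satisfy (2.2) with $\alpha^*\in U$. This point minimizes $\mathcal J$ locally subject to (2.2) and $\alpha\in U$ if and only if $\alpha^*$ is a local solution of (2.1). Moreover, every local solution of the MPCC with $\mathcal T=\emptyset$ yields a local solution of (2.1).*

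*Proof.* The "if" part is immediate. Conversely, suppose that $\alpha^j\to\alpha^*$ in $U$ with strictly smaller loss. Let $u^j=S(\alpha^j,f)$, with dual solutions $q^j$. Along a subsequence, $q^j$ converges to a dual solution $\hat q$ at $\alpha^*$. For $t\in(0,1)$ put
$$\tilde q^j=q^j+t(q^*-\hat q).$$
Then $\sum_iK_i^\top\tilde q_i^j=\sum_iK_i^\top q_i^j$.

If $q_i^*=\hat q_i$, then $\tilde q_i^j=q_i^j$. Otherwise, strict convexity of the Euclidean ball shows that the limit of $\tilde q^j_i$ has norm less than $Q_i(\alpha^*)$. Hence $\|\tilde q_i^j\|\le Q_i(\alpha^j)$ for all $i$ and large $j$. Since
$$\sum_i\langle\tilde q_i^j,K_iu^j\rangle=\sum_iQ_i(\alpha^j)\|K_iu^j\|,$$
equality holds termwise. Thus $(u^j,\tilde q^j,\alpha^j)$ satisfies (2.2). Taking $t$ close to one contradicts local optimality.

If $\mathcal T=\emptyset$, the vectors $K_iu+q_i$ are nonzero near the given point. Their arguments provide continuous angles $\theta_i$, so nearby solutions of (2.2) lift to nearby solutions of (2.3). ∎

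## 3. Stationarity Conditions

Fix $f\in\Omega$, $\alpha^*\in U$, $u^*=S(\alpha^*,f)$ and a dual solution $q^*$. All derivatives are evaluated at this point. We write $w=Q(\alpha^*)$ and $T_U=T_U(\alpha^*)$. The inactive, active, biactive and triactive sets are

$$
\begin{aligned}
\mathcal I&=\{i:K_iu^*\ne0\},&
\mathcal A&=\{i\notin\mathcal I:\|q_i^*\|<w_i\},\\
\mathcal B&=\{i\notin\mathcal I:\|q_i^*\|=w_i>0\},&
\mathcal T_0&=\{i\notin\mathcal I:w_i=0\}.
\end{aligned}
$$

In the coordinates (2.3), $\mathcal T_0\subset\mathcal T$. Put $n_i=K_iu^*/\|K_iu^*\|$ on $\mathcal I$ and $n_i=q_i^*/w_i$ on $\mathcal B$. Let $\omega_i(v)=\langle n_i,K_iv\rangle$ for $i\in\mathcal I$, and $\omega_i(v)=\|K_iv\|$ otherwise. Define

$$
H_i=\frac{w_i}{\|K_iu^*\|}(I-n_in_i^\top)\quad(i\in\mathcal I),\qquad
\ell(h,v)=\langle\partial_\alpha g\,h,v\rangle+\sum_i(\nabla Q_i^\top h)\,\omega_i(v).
$$

**Definition 3.1.** The point $\alpha^*$ is *S-stationary* if there are an *adjoint state* $p\in\mathbb R^d$ and vectors $\varphi_i\in\mathbb R^{d_i}$ such that

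$$
\begin{aligned}
&\partial_ug\,p+\textstyle\sum_iK_i^\top\varphi_i=\nabla_u\mathcal J,\\
&\varphi_i=H_iK_ip&&(i\in\mathcal I),\\
&K_ip=0&&(i\in\mathcal A),\\
&K_ip\in\mathbb R_+q_i^*,\quad\langle\varphi_i,q_i^*\rangle\ge0&&(i\in\mathcal B),\\
&\varphi_i=0&&(i\in\mathcal T_0),\\
&\langle\nabla_\alpha\mathcal J,h\rangle\ge\ell(h,p)&&(h\in T_U).
\end{aligned}\tag{3.1}
$$

Corollary 5.1 translates (3.1) into the multipliers of [2].

To analyze this system, we introduce the polyhedral *critical cone*

$$
C=\{v:K_iv=0\ (i\in\mathcal A),\ K_iv\in\mathbb R_+q_i^*\ (i\in\mathcal B)\}
$$

and the matrices

$$
M=\partial_ug+\sum_{i\in\mathcal I}K_i^\top H_iK_i,\qquad
\Gamma=\partial_\alpha g+\sum_{i\in\mathcal I\cup\mathcal B}K_i^\top n_i\nabla Q_i^\top .
$$

The matrix $M$ is symmetric positive definite. The cone $C$ is the zero set of the nonnegative function

$$
\rho(v)=\sum_{i\notin\mathcal I}\big(w_i\|K_iv\|-\langle q_i^*,K_iv\rangle\big),
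$$

which by (2.2) does not depend on the choice of $q^*$. For $v\in C$,

$$
\ell(h,v)=\langle\Gamma h,v\rangle+\sum_{i\in\mathcal T_0}(\nabla Q_i^\top h)\|K_iv\|. \tag{3.2}
$$

If $w_i=0$ and $h\in T_U$, then $\nabla Q_i^\top h\ge0$. Hence $\ell(h,\cdot)$ is sublinear on $C$, and we may define

$$
\eta(h,e)=\operatorname*{arg\,min}_{v\in C}\ \tfrac12\langle Mv,v\rangle+\ell(h,v)-\langle e,v\rangle,
\qquad h\in T_U,\ e\in\mathbb R^d. \tag{3.3}
$$

This map describes the directional derivative of $S$. Results of this type appear in [3, 4, 6]; we prove the version needed here.

**Lemma 3.2.** *Let $t_j\downarrow0$, $h_j\to h$ and $\alpha^j=\alpha^*+t_jh_j\in U$. For every $\dot f\in\mathbb R^s$,*
$$
v_j:=\frac{S(\alpha^j,f+t_j\dot f)-u^*}{t_j}\longrightarrow\eta(h,-\partial_fg\,\dot f).
$$

*Proof.* The sequence $v_j$ is bounded, so it suffices to identify the limit $\bar v$ of a convergent subsequence. The map
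$$
\tilde g(u,\alpha,f)=g(u,\alpha,f)+\sum_{i\in\mathcal I}Q_i(\alpha)K_i^\top\frac{K_iu}{\|K_iu\|}
$$
is $C^1$ near the reference point, where its value is $\tilde g_*=-\sum_{i\notin\mathcal I}K_i^\top q_i^*$. Let $\tilde g_j$ be its value at the perturbed solution. By (2.2), for every $v$,
$$
\langle\tilde g_j,v-v_j\rangle+\sum_{i\notin\mathcal I}Q_i(\alpha^j)(\|K_iv\|-\|K_iv_j\|)\ge0 .
$$
For $v\in C$ this becomes
$$
0\le\frac{\rho(v_j)}{t_j}\le
\Big\langle\frac{\tilde g_j-\tilde g_*}{t_j},v-v_j\Big\rangle
+\sum_{i\notin\mathcal I}\frac{Q_i(\alpha^j)-w_i}{t_j}(\|K_iv\|-\|K_iv_j\|).
$$
The right-hand side converges to
$$\langle M\bar v+\partial_fg\,\dot f,v-\bar v\rangle+\ell(h,v)-\ell(h,\bar v).$$
Consequently $\rho(\bar v)=0$, and this limit is nonnegative for all $v\in C$. These conditions characterize the solution of (3.3). ∎

It follows that every local solution is *B-stationary*, meaning that

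$$
\langle\nabla_u\mathcal J,\eta(h,0)\rangle+\langle\nabla_\alpha\mathcal J,h\rangle\ge0\qquad\forall h\in T_U. \tag{3.4}
$$

The next lemma is a form of Mignot's argument [13].

**Lemma 3.3.** *For $p\in\mathbb R^d$, the following are equivalent:*

(a) *$p$ is an adjoint state in (3.1);*

(b) *$p\in C$, $\nabla_u\mathcal J-Mp\in C^*$, and $\langle\nabla_\alpha\mathcal J,h\rangle\ge\ell(h,p)$ for all $h\in T_U$;*

(c) *$\langle\nabla_u\mathcal J,\eta(h,e)\rangle+\langle\nabla_\alpha\mathcal J,h\rangle\ge\langle p,e\rangle$ for all $h\in T_U$ and $e\in\mathbb R^d$.*

*In particular, S-stationarity implies B-stationarity and does not depend on the choice of $q^*$.*

*Proof.* By Farkas' lemma, $C^*$ consists of the sums $\sum_{i\in\mathcal A\cup\mathcal B}K_i^\top\varphi_i$ with $\langle\varphi_i,q_i^*\rangle\ge0$ on $\mathcal B$. Hence (a) and (b) are equivalent.

Assume (b), and let $v=\eta(h,e)$. Comparing $v$ with $v+tp$ in (3.3), using sublinearity and letting $t\downarrow0$, we obtain
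$$\langle Mv,p\rangle+\ell(h,p)\ge\langle e,p\rangle.$$
Since $\langle\nabla_u\mathcal J,v\rangle\ge\langle Mp,v\rangle$, statement (c) follows.

Assume (c). For $e\in-C^*$ we have $\eta(0,e)=0$, so $p\in C^{**}=C$. For $v\in C$ we have $\eta(0,Mv)=v$, so $\nabla_u\mathcal J-Mp\in C^*$. Finally, let $h\in T_U$. Choose unit vectors $z_i$ with $\langle z_i,K_ip\rangle=\|K_ip\|$, and put
$$e=\Gamma h+\sum_{i\in\mathcal T_0}(\nabla Q_i^\top h)K_i^\top z_i.$$
By (3.2), $\langle e,\cdot\rangle\le\ell(h,\cdot)$ on $C$, with equality at $p$. Therefore $\eta(h,e)=0$, and (c) gives the last condition in (b). ∎

### 3.1. An Exact Qualification Condition

Define the subspaces
$$
V_0=\{v:K_iv=0\ \ \forall i\notin\mathcal I\}\subset\operatorname{lin}C,\qquad
U_0=U_0(\alpha^*)=\{h:T_U+\mathbb Rh\subset T_U\}.
$$
Since $U_0\subset T_U\cap(-T_U)$, we have $\nabla Q_i^\top h=0$ whenever $h\in U_0$ and $w_i=0$. Our nondegeneracy condition is

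$$
p\in\operatorname{span}C,\quad Mp\perp V_0,\quad\Gamma^\top p\perp U_0
\quad\Longrightarrow\quad p=0. \tag{ND}
$$

By taking orthogonal complements, it is equivalent to

$$
MV_0+\Gamma U_0+C^\perp=\mathbb R^d. \tag{3.5}
$$

**Theorem 3.4.** *Consider the following statements:*

(a) *Condition (ND) holds.*

(b) *For every $C^1$ loss for which $\alpha^*$ is B-stationary, $\alpha^*$ is S-stationary.*

(c) *For every $C^1$ loss for which $\alpha^*$ is a local solution, $\alpha^*$ is S-stationary.*

*Then (a) ⇒ (b) ⇒ (c), and under (a) the adjoint state is unique. If $\mathcal T_0=\emptyset$ and $T_U$ is a convex polyhedral cone, the three statements are equivalent.*

As in (2.1), the losses may depend on both $u$ and $\alpha$. The necessity of (ND) relies on the following lemma.

**Lemma 3.5.** *Let $C$ be a convex polyhedral cone in a Euclidean space $X$, let $L\subset X$ be a subspace, and put*
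$$W=W(C,L)=\{(v,y)\in C\times C^*:v-y\in L\}.$$
*Suppose that every element of $W$ is a finite sum of elements of $W$ satisfying $\langle v,y\rangle=0$. Then*
$$L+\operatorname{lin}C+\operatorname{lin}C^*=X.$$

*Proof.* The subspaces $\operatorname{lin}C$ and $\operatorname{lin}C^*=C^\perp$ are orthogonal. Let $X_1$ be the orthogonal complement of their sum. We argue by induction on $\dim X_1$, the case of dimension zero being trivial.

Orthogonal projection onto $X_1\times X_1$ maps $W$ onto $W(C\cap X_1,L_1)$, where $L_1$ is the projection of $L$ and duals are taken in $X_1$. It also preserves $\langle v,y\rangle$. We may therefore assume that $X=X_1\ne\{0\}$, so that $C$ and $C^*$ are pointed and have interior points. We must prove that $L=X$.

Let $c=\operatorname{codim}L$. For $z\in C\times C^*$, let $F_z\times G_z$ be the face containing $z$ in its relative interior. Call a pair $(F,G)$ of faces of $C$ and $C^*$ *admissible* if $W\cap(F\times G)\ne\{0\}$. By hypothesis, every extreme ray of $W$ consists of orthogonal pairs of vectors.

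*Step 1: transversality.* We claim that

$$
L+\operatorname{span}F_z+\operatorname{span}G_z=X\qquad\forall z\in W\setminus\{0\}. \tag{3.6}
$$

The summands in a decomposition of $z$ lie in $F_z\times G_z$. It is thus enough to consider $z=(v,y)$ with $v\perp y$. Put
$$
\bar C=(C\cap y^\perp)+\mathbb Rv,\qquad\text{so that}\qquad
\bar C^*=(C^*\cap v^\perp)+\mathbb Ry .
$$
The lineality spaces of these cones are $\operatorname{span}F_z$ and $\operatorname{span}G_z$.

Let $z'\in W(\bar C,L)$. For large $t$, the point $z'+tz$ belongs to the face $W\cap(y^\perp\times v^\perp)$ of $W$. It is therefore a sum of orthogonal pairs from that face, all of which lie in $W(\bar C,L)$. The pair $-tz$ is also orthogonal and lies in $W(\bar C,L)$. Hence $\bar C$ satisfies the hypothesis of the lemma. Since $z\ne0$, the induction hypothesis applies and gives (3.6).

Now let $(F,G)$ be admissible, and take $0\ne z\in W\cap(F\times G)$ and $z'\in\operatorname{ri}(F\times G)$. By (3.6), there is $\zeta\in\operatorname{span}(F_z\times G_z)$ such that the two components of $z'+\zeta$ differ by an element of $L$. For large $t$, the point $z'+\zeta+tz$ lies in $W\cap\operatorname{ri}(F\times G)$. Using (3.6) again to count dimensions, we obtain

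$$
W\cap\operatorname{ri}(F\times G)\ne\emptyset,\qquad
\dim\big(W\cap(F\times G)\big)=\dim F+\dim G-c. \tag{3.7}
$$

In particular, $\dim F_z+\dim G_z=c+1$ whenever $z$ spans an extreme ray of $W$.

*Step 2: an exchange property.* We show that

$$
(F,G)\text{ admissible}\ \Longrightarrow\ (F,G\cap F^\perp)\text{ and }(F\cap G^\perp,G)\text{ admissible}. \tag{3.8}
$$

By symmetry, it suffices to treat the first pair. Among the generators $z=(v,y)$ of extreme rays of $W$ in $F\times G$, choose one with $\dim F_z$ maximal. We have $y\perp F_z$. Suppose that $y\not\perp F$.

The faces of $F$ that contain $F_z$ and have one more dimension together span $\operatorname{span}F$. One of them, say $F'$, is therefore not orthogonal to $y$. By (3.7), $W\cap(F'\times G_z)$ is a two-dimensional face of $W$. One of its extreme rays is spanned by $z$; let $z'=(v',y')$ span the other.

Maximality gives $\dim F_{z'}\le\dim F_z$, and hence $\dim G_{z'}\ge\dim G_z$. Since $G_{z'}\subset G_z$, these faces coincide. Thus $v'\perp y'$ implies $v'\perp G_z$, and so $y\perp v+v'$. But (3.7) shows that $z+z'\in\operatorname{ri}(F'\times G_z)$. This forces $y\perp F'$, a contradiction. Therefore $y\perp F$, which proves (3.8).

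*Step 3: two spheres.* The point of least norm in the convex hull of the unit generators of $C$ is a nonzero element of $C\cap C^*$. Hence $(C,C^*)$ is admissible. By (3.8), so are $(C,\{0\})$ and $(\{0\},C^*)$.

By Moreau's decomposition, the cones $F-G$, with $F$ and $G$ orthogonal faces, form a complete fan of pointed cones in $X$. Recall that the order complex of the nonzero cones of such a fan is its barycentric subdivision. It is homeomorphic to the unit sphere of the ambient space.

Let $\mathcal P$ be the set of admissible pairs with $F\perp G$, ordered by inclusion. By (3.7), the map $(F,G)\mapsto(F-G)\cap L$ is an order isomorphism onto the nonzero cones of the induced fan in $L$. Hence the order complex $|\mathcal P|$ is a sphere.

Suppose that $L\ne X$. Then some extreme ray of $C$ is not contained in $L$. Choose a face $F_0\ne\{0\}$ of $C$ that is maximal subject to $F_0\cap L=\{0\}$. Since $(C,\{0\})$ is admissible, $F_0\ne C$. Let $\mathcal P_0$ be the set of all orthogonal pairs of faces strictly larger than $(F_0,\{0\})$. These pairs correspond to the nonzero cones of the complete quotient fan in $X/\operatorname{span}F_0\neq\{0\}$. Thus $|\mathcal P_0|$ is also a nonempty sphere.

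We claim that $\mathcal P_0\subset\mathcal P$. Let $(F,G)\in\mathcal P_0$. If $F\ne F_0$, admissibility follows from the maximality of $F_0$. If $F=F_0$, then $G\ne\{0\}$, and some face $F'\supset F_0$ of one more dimension is not orthogonal to $G$. The pair $(F',G)$ is admissible by maximality, and $F'\cap G^\perp=F_0$. So (3.8) proves the claim.

*Step 4: a retraction.* For $(F,G)\in\mathcal P$, put
$$r(F,G)=(F\vee F_0,\ G\cap F_0^\perp),$$
where $F\vee F_0$ is the smallest face containing $F$ and $F_0$. Since $G\perp F$, we have $G\cap F_0^\perp=G\cap(F\vee F_0)^\perp$. Applying (3.8) to $(F\vee F_0,G)$ shows that $r(F,G)$ is admissible. It therefore differs from $(F_0,\{0\})$ and belongs to $\mathcal P_0$.

The map $r$ preserves order and fixes $\mathcal P_0$, so it induces a retraction of $|\mathcal P|$ onto $|\mathcal P_0|$. The vertex $(\{0\},C^*)$ of $|\mathcal P|$ does not belong to $|\mathcal P_0|$. Thus the sphere $|\mathcal P_0|$ is a retract of a sphere with one point removed, and is contractible. This contradiction proves that $L=X$. ∎

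*Proof of Theorem 3.4.* Assume (a), and let $\alpha^*$ be B-stationary. By (3.5), there are linear maps $v_0:\mathbb R^d\to V_0$ and $h_0:\mathbb R^d\to U_0$ such that
$$e-Mv_0(e)-\Gamma h_0(e)\in C^\perp\qquad\forall e\in\mathbb R^d.$$
Substitute $v=v'+v_0(e)$ in (3.3). This leaves $C$ invariant. Moreover, $K_iv_0(e)=0$ and $\nabla Q_i^\top h_0(e)=0$ for $i\in\mathcal T_0$. Up to a constant, the objective becomes that of $\eta(h-h_0(e),0)$. Hence
$$\eta(h,e)=\eta(h-h_0(e),0)+v_0(e).$$
Define $p$ by
$$\langle p,e\rangle=\langle\nabla_u\mathcal J,v_0(e)\rangle+\langle\nabla_\alpha\mathcal J,h_0(e)\rangle.$$
Inequality (3.4) in the direction $h-h_0(e)\in T_U$ is now exactly Lemma 3.3(c). This proves (b). By Lemma 3.3(b), the difference of two adjoint states satisfies the premises of (ND), so the adjoint state is unique. The implication (b) ⇒ (c) follows from (3.4).

Assume now (c), with $\mathcal T_0=\emptyset$ and $T_U$ polyhedral. We first pass from losses to cones, as in Gould and Tolle [9]. Put
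$$
\mathcal W=\{(v,h)\in C\times T_U:Mv+\Gamma h\in C^*\},\qquad
\mathcal G=\{(v,h)\in\mathcal W:\langle v,Mv+\Gamma h\rangle=0\}.
$$
The set $\mathcal G$ consists of the pairs $(\eta(h,0),h)$. By Lemma 3.2, it is the tangent cone to $\{(S(\alpha,f),\alpha):\alpha\in U\}$ at $(u^*,\alpha^*)$.

Let $(a,b)\in\mathcal G^*$. A vector in the dual of the tangent cone is the gradient of a $C^1$ function that attains its minimum over the set at the given point [15, Theorem 6.11]. Applying (c) to this function gives $p\in C$ such that
$$
\langle a,v\rangle+\langle b,h\rangle\ge\langle p,Mv+\Gamma h\rangle\ge0\qquad\forall(v,h)\in\mathcal W .
$$
Thus $\mathcal G^*=\mathcal W^*$. Since $\mathcal G$ is a finite union of polyhedral cones, its convex hull is closed. Every element of $\mathcal W$ is consequently a finite sum of elements of $\mathcal G$. If its $h$-component lies in $U_0=\operatorname{lin}T_U$, so do the $h$-components of all summands.

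Equip $\mathbb R^d$ with the inner product $\langle M\cdot,\cdot\rangle$, for which the dual cone of $C$ is $M^{-1}C^*$. Let $L=M^{-1}\Gamma U_0$. The linear map
$$(v,h)\mapsto(v,\ v+M^{-1}\Gamma h)$$
sends $\mathcal W\cap(\mathbb R^d\times U_0)$ onto $W(C,L)$, and sends elements of $\mathcal G$ to orthogonal pairs. Lemma 3.5 yields
$$M^{-1}\Gamma U_0+\operatorname{lin}C+M^{-1}C^\perp=\mathbb R^d.$$
As $\mathcal T_0=\emptyset$, we have $\operatorname{lin}C=V_0$. Multiplication by $M$ gives (3.5). ∎

## 4. Strong Stationarity for Almost All Data

Condition (ND) refers to a solution that is not known in advance. We now show that no condition on the solution is needed outside a null set of data.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. There is a Lebesgue null set $\mathcal N\subset\Omega$ such that, for $f\notin\mathcal N$, every local solution of (2.1) satisfies (3.1) for every dual solution.*

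*If $U$, $\Omega$, $g$, $Q$ and $\mathcal J$ are semialgebraic, then $\mathcal N$ may be chosen inside the zero set of a nonzero polynomial.*

*Proof.* Enumerate the closed balls $B_l\subset\mathbb R^k$ that meet $U$ and have rational center and radius. Define
$$
\vartheta_l(f)=\min_{\alpha\in U\cap B_l}\mathcal J(S(\alpha,f),\alpha,f).
$$
Each $\vartheta_l$ is locally Lipschitz. By Rademacher's theorem, all these functions are differentiable outside one null set $\mathcal N$.

Let $f\notin\mathcal N$, and let $\alpha^*$ be a local solution. Choose $l$ such that $\alpha^*$ lies in the interior of $B_l$ and attains $\vartheta_l(f)$. Given $h\in T_U$ and $\dot f\in\mathbb R^s$, take $\alpha^j=\alpha^*+t_jh_j\in U$ with $t_j\downarrow0$ and $h_j\to h$. Put $f^j=f+t_j\dot f$. For large $j$,
$$
\mathcal J(S(\alpha^j,f^j),\alpha^j,f^j)-\mathcal J(u^*,\alpha^*,f)\ge\vartheta_l(f^j)-\vartheta_l(f).
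$$
Dividing by $t_j$ and using Lemma 3.2, we obtain
$$
\langle\nabla_u\mathcal J,\eta(h,-\partial_fg\,\dot f)\rangle+\langle\nabla_\alpha\mathcal J,h\rangle
\ge\langle\nabla\vartheta_l(f)-\nabla_f\mathcal J,\dot f\rangle .
$$
Let $R$ be a right inverse of $\partial_fg$, and take $\dot f=-Re$. The result is Lemma 3.3(c), with
$$p=R^\top\big(\nabla_f\mathcal J-\nabla\vartheta_l(f)\big).$$
This proves the first assertion.

In the semialgebraic case, the existence of a local solution violating (3.1) is a first-order formula in $f$. By the Tarski–Seidenberg theorem, the set of such $f$ is semialgebraic. A semialgebraic null set lies in the zero set of a nonzero polynomial. ∎

Thus, if the noisy data have a density, all local solutions are S-stationary with probability one.

The set $\mathcal N$ may depend on the loss, and hence on the ground truth. More smoothness removes this dependence.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, and let $g$ and $Q$ be of class $C^k$. Suppose that $U$ is a countable union of $C^k$ submanifolds $\Sigma_l$ whose tangent space at each point $\alpha$ lies in $U_0(\alpha)$.*

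*Then, for almost every $f\in\Omega$, condition (ND) holds at every $\alpha^*\in U$. For these data and every $C^1$ loss, B- and S-stationarity are equivalent, and the adjoint state is unique.*

The hypothesis on $U$ holds for every polyhedron, including $\mathbb R^k$, with the relative interiors of the faces as the $\Sigma_l$.

*Proof.* Fix $l$ and a partition $\{1,\dots,m\}=I\cup N_1\cup N_2$ with $N_1\ne\emptyset$. Put
$$
V=\{v:K_iv=0\ \ \forall i\notin I\},\qquad
Y=\{v:K_iv=0\ \ \forall i\in N_2\},
$$
and let $\Pi$ be the orthogonal projection onto $Y$. Let $\mathcal M$ be the set of triples $(u,v,\alpha)$ such that
$$
u\in V,\quad v\in Y\cap V^\perp,\quad\|v\|=1,\quad\alpha\in\Sigma_l,\quad
K_iu\ne0\ (i\in I),\quad K_iv\ne0\ (i\in N_1).
$$
If nonempty, $\mathcal M$ is a $C^k$ manifold of dimension at most $\dim Y+k-1$. Define $\Phi:\mathcal M\times\Omega\to Y$ by
$$
\Phi=\Pi\Big(g(u,\alpha,f)+\sum_{i\in I}Q_i(\alpha)K_i^\top\frac{K_iu}{\|K_iu\|}
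+\sum_{i\in N_1}Q_i(\alpha)K_i^\top\frac{K_iv}{\|K_iv\|}\Big).
$$
By Assumption 2.2, $\partial_f\Phi$ is onto. Hence $\Phi^{-1}(0)$ is a $C^k$ manifold of dimension at most $s+k-1$.

Sard's theorem [16] states that the critical values of a $C^r$ map from an $n$-manifold to $\mathbb R^s$ form a null set if $r\ge\max(1,n-s+1)$. It applies to the projection $\Phi^{-1}(0)\to\Omega$. At a regular value $f$, the partial derivative $\partial_{(u,v,\alpha)}\Phi$ is onto $Y$ at every zero of $\Phi(\cdot,f)$. We discard the critical values for all partitions and all $l$.

Take a remaining $f$, any $\alpha^*\in\Sigma_l$ and any dual solution. Put $I=\mathcal I$. Let $N_2$ consist of the indices $i\notin\mathcal I$ for which $K_i$ vanishes on $C$, and let $N_1$ consist of the other indices outside $\mathcal I$. Then
$$V=V_0\subset\operatorname{span}C\subset Y,\qquad N_1\subset\mathcal B\cup\mathcal T_0.$$
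If $N_1=\emptyset$, then $\operatorname{span}C=V_0$, and (ND) follows from the positive definiteness of $M$.

Otherwise, choose $v\in C$ with $K_iv\ne0$ for all $i\in N_1$. This is possible because finitely many proper subspaces of $\operatorname{span}C$ cannot cover $C$. Subtract the $V_0$-component of $v$ and normalize. For $i\in N_1$ we have $q_i^*=w_iK_iv/\|K_iv\|$, while $\Pi K_i^\top=0$ for $i\in N_2$. Therefore (2.2) gives $\Phi(u^*,v,\alpha^*,f)=0$.

Let $p$ satisfy the premises of (ND). Then $p\in Y$, and we check that it is orthogonal to all three partial derivatives.

- For $\dot u\in V_0$, we have $\langle p,\partial_u\Phi\,\dot u\rangle=\langle Mp,\dot u\rangle=0$.
- In $\partial_v\Phi$, the terms with $i\in\mathcal T_0$ vanish. The remaining terms take values in $\Pi K_i^\top(\{n_i\}^\perp)$ with $i\in\mathcal B$. They are orthogonal to $p$ because $K_ip\in\mathbb Rn_i$.
- If $h$ is tangent to $\Sigma_l$, then $h\in U_0$, so $\nabla Q_i^\top h=0$ on $\mathcal T_0$. Since $K_ip=0$ on $N_2$, we get $\langle p,\partial_\alpha\Phi\,h\rangle=\langle p,\Gamma h\rangle=0$.

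Surjectivity implies $p=0$. Thus (ND) holds, and the other assertions follow from Lemma 3.3 and Theorem 3.4. ∎

**Remark 4.3.** For $k\ge2$, the class $C^k$ cannot be replaced by $C^{k-1}$. Whitney [19] constructed a $C^{k-1}$ function on $\mathbb R^k$ whose critical values contain an interval. Let $Q$ be its exponential, and take $U=\mathbb R^k$, $d=m=1$, $K_1=1$ and $\mathcal D=\frac12(u-f)^2$.

If $f=Q(\alpha^*)$ and $\nabla Q(\alpha^*)=0$, then $u^*=0$, $C=\mathbb R_+$, $V_0=\{0\}$ and $\Gamma=0$. So (ND) fails for an interval of data. For $\mathcal J=-u$, these points are B-stationary but not S-stationary. Theorem 4.1, which concerns local solutions, still applies.

## 5. Bilevel Total Variation

We now take the setting of [2, Theorem 3.4]: $d_i=2$, $\mathcal D=\mathcal D_0(u;f)$, $\mathcal J=\mathcal J(u)$ and $U=\{Q\ge0\}$. Let $\mathcal Z=\{i:Q_i(\alpha^*)=0\}$. Three of the hypotheses of that theorem are:

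- **(R1)** $\mathcal T=\emptyset$.
- **(R2)** The gradients $\nabla Q_i$, $i\in\mathcal Z$, are positively linearly independent.
- **(R3)** If $\sum_{i:\,\delta_i=Q_i(\alpha^*)}\zeta_i\nabla Q_i=0$, then $\zeta_i=0$ at every biactive index.

The other three are a restriction on the angles, a rank condition on the discrete gradient in a neighborhood of the solution, and a range condition on $q^*$. None of these three is needed below.

To represent the constraint $Q\ge0$ by a multiplier, we use

$$
T_U^*=\Big\{\sum_{i\in\mathcal Z}\hat\sigma_i\nabla Q_i:\hat\sigma\ge0\Big\}. \tag{5.1}
$$

This concerns the parameter set alone. It holds if $Q$ is affine, if $Q(\alpha^*)>0$, or under (R2).

**Corollary 5.1.** *Let $\alpha^*$ be a local solution of (2.1) satisfying (5.1). Choose any dual solution and any coordinates (2.3), and write $n_i=(\cos\theta_i,\sin\theta_i)^\top$ and $n_i^\perp=(-\sin\theta_i,\cos\theta_i)^\top$. Suppose that one of the following holds:*

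(i) *Assumption 2.2 holds, and $f$ lies outside the null set of Theorem 4.1;*

(ii) *condition (ND) holds, which is the case under (R1)–(R3).*

*Then there are multipliers $p,\varphi,\sigma,\gamma,\nu$ such that*

$$
\begin{gathered}
\nabla_{uu}^2\mathcal D_0\,p+\sum_iK_i^\top\varphi_i=\nabla\mathcal J,\qquad\sum_i\nu_i\nabla Q_i=0,\qquad0\le\delta\perp\sigma\ge0,\\
\gamma_i=\langle n_i,\varphi_i\rangle,\qquad\nu_i=\langle n_i,K_ip\rangle+\sigma_i,\qquad
\langle n_i^\perp,r_i\varphi_i-\delta_iK_ip\rangle=0,\\
\nu_i=0\ \text{ on }\mathcal A,\qquad\gamma_i=0\ \text{ on }\mathcal I,\qquad
\gamma_i,\nu_i\ge0\ \text{ on }\mathcal B\cup\mathcal T_0 .
\end{gathered}
$$

This is the S-stationarity system of [2, Theorem 3.4], with its multiplier $\lambda_i=K_ip$ eliminated. By Lemma 2.3, the corollary covers the local MPCC solutions considered there.

*Proof.* In either case (3.1) holds. By (5.1), there is $\hat\sigma\ge0$, supported on $\mathcal Z\subset\mathcal I\cup\mathcal T_0$, such that
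$$\sum_i(\omega_i(p)+\hat\sigma_i)\nabla Q_i=0.$$
Set $\nu_i=\omega_i(p)+\hat\sigma_i$, $\sigma_i=\nu_i-\langle n_i,K_ip\rangle$ and $\gamma_i=\langle n_i,\varphi_i\rangle$. Outside $\mathcal T_0$ we have $\sigma_i=\hat\sigma_i$. On $\mathcal T_0$ we have $\sigma_i\ge\hat\sigma_i$ and $\delta_i=0$. Hence $0\le\delta\perp\sigma\ge0$. The remaining relations follow by inserting the line of (3.1) for each index set.

It remains to derive (ND) from (R1)–(R3). By (R1), $\mathcal T_0=\emptyset$ and $\mathcal Z\subset\mathcal I$. Condition (R2) is the Mangasarian–Fromovitz condition for $U$, so
$$
T_U=\{h:\nabla Q_i^\top h\ge0\ \ \forall i\in\mathcal Z\},\qquad
U_0^\perp=\operatorname{span}\{\nabla Q_i:i\in\mathcal Z\}.
$$
Let $p$ satisfy the premises of (ND). Then
$$\Gamma^\top p=\sum_{i\in\mathcal I\cup\mathcal B}\langle n_i,K_ip\rangle\nabla Q_i\in U_0^\perp,$$
and (R3) gives $\langle n_i,K_ip\rangle=0$ on $\mathcal B$. Together with $p\in\operatorname{span}C$, this implies $p\in V_0$. Thus $\langle Mp,p\rangle=0$ and $p=0$. ∎

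The proof also shows that (R1) and (R2) make $\mathcal T_0$ empty and $T_U$ polyhedral. Under these two hypotheses, the equivalence in Theorem 3.4 applies.

### 5.1. Case with Scalar Parameter

If $Q_i(\alpha)=\alpha$, condition (R3) fails whenever $\mathcal B$ and $\mathcal I$ are both nonempty. Theorem 4.2, on the other hand, applies with $k=1$ and requires no additional smoothness. The following example shows that this gain concerns open sets of data.

**Example 5.2.** Consider one-dimensional total variation on four pixels, with $K_iu=u_{i+1}-u_i$ for $i=1,2,3$. Let $U=[0,\infty)$ and
$$
\mathcal D=\tfrac12\|u-f\|^2,\qquad\mathcal J=\tfrac12\|u-(7,1,6,8)^\top\|^2 .
$$
Write $a=f_2-f_1$ and $b=f_4-f_3$. For $f$ near $(5,6,8,9)^\top$ and $\alpha$ near $1$, system (2.2) is solved by
$$
\begin{aligned}
q&=\big(\alpha-\tfrac12(\alpha-a)_+,\ \alpha,\ \alpha-\tfrac12(\alpha-b)_+\big),\\
u&=f+(q_1,\ q_2-q_1,\ q_3-q_2,\ -q_3)^\top .
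\end{aligned}
$$
The gradient $j=\nabla\mathcal J(u)$ is close to $(-1,5,2,0)^\top$. Away from $a$ and $b$, the derivative of the reduced loss is
$$
j_1-j_4+\tfrac12(j_2-j_1)\mathbf 1_{\alpha>a}+\tfrac12(j_4-j_3)\mathbf 1_{\alpha>b}.
$$
This is uniformly close to $-1+3\cdot\mathbf 1_{\alpha>a}-\mathbf 1_{\alpha>b}$, so it is negative for $\alpha<a$ and positive for $\alpha>a$. Hence, for all $f$ in an open set, $\alpha^*=a$ is a strict local solution with $1\in\mathcal B$ and $2\in\mathcal I$. Condition (R3) fails for all these data.

If $a\ne b$, then $\mathcal B=\{1\}$ and $M=I$. The first two premises of (ND) give $p=t(-1,1,0,0)^\top$, and then $\Gamma^\top p=t$. So (ND) holds and $\alpha^*$ is S-stationary.

If $a=b$, then $\mathcal B=\{1,3\}$. System (3.1) would give $\varphi_2=0$ and

$$
j_4-j_3=K_3p+2\varphi_3\ge0, \tag{5.2}
$$

whereas $j_4-j_3$ is close to $-2$. Thus S-stationarity fails on an open piece of a hyperplane.

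The example shows that the exceptional set in Theorem 4.1 can have codimension one. Restricting the data to the hyperplane $a=b$ also shows that Assumption 2.2 cannot be omitted.

**Remark 5.3.** For absolute value terms, the multiplier system printed in [2, Theorem 5.1] imposes the strong sign conditions. In Example 5.2 with $a=b$, it gives $\varphi_2=0$, $K_3p\ge0$ and $\varphi_3\ge0$, and hence (5.2). Its hypothesis (H6) holds there, and the others are vacuous. That statement therefore needs a further restriction on the point or on the data.

## 6. Conclusions and Perspectives

We have identified a qualification condition for strong stationarity in bilevel imaging learning that is exact when there are no triactive indices and the tangent cone of the parameter set is polyhedral. We have also shown that, for almost all data, every local solution is strongly stationary without any qualification condition. The latter result allows zero weights, nonunique dual solutions and any number of parameters.

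The results have three limitations. The necessity of (ND) is proved for losses depending on both the image and the parameter, and a weaker condition may suffice for losses depending on the image alone. We make no assertion about weaker multiplier systems at exceptional points. Finally, like the standing assumption of [2], our hypotheses require strong convexity in all lower-level variables. Total generalized variation has an auxiliary field on which neither the fidelity nor the data act, and it needs a separate analysis.
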